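# A Prior Is Worth a Ranking: Near Bayes-Optimal Meta-Learning for Simple Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent faces $m$ pure-exploration tasks with $K$ Bernoulli or Gaussian arms, whose means in $[0,1]$ are drawn from an unknown prior. We ask whether an efficient agent can match $\mathrm{OPT}_n$, the simple regret of the best $n$-round policy that knows the prior. We answer this for all priors with independent arms, allowing the agent $\tilde O(n)$ rounds per task. Every such prior can be replaced by a ranking of the arms, from which one fixed algorithm attains simple regret $\mathrm{OPT}_n+3/\sqrt n$. We then give a meta-learner that is told nothing about the prior, runs in $\tilde O(K+n)$ time per task, and has total simple regret
$$m\big(\mathrm{OPT}_n+O(1/\sqrt n)\big)+\tilde O\big(K\min\{1,\sqrt{K/n}\}\big).$$
The last term grows only logarithmically with $m$ and is optimal up to logarithmic factors. The learner also has a guarantee on adversarial task sequences. Discarding arms cannot replace ranking them, and under dependent priors every learner needs exponentially many tasks.

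## 1 Introduction

We consider fixed-horizon *simple regret minimization (SRM)* over a sequence of $m$ bandit tasks. In each task an agent samples $K$ arms for a limited number of rounds, recommends one, and loses the gap between that arm and the best. The tasks come from an unknown prior $P_*$. Azizi et al. (2022a) introduced this problem, with repeated A/B tests and hyper-parameter tuning as applications. The hope is that experience makes the agent as good as one who was told $P_*$.

Their guarantees do not establish this. For Bernoulli arms with independent beta priors and horizon $n$, they bound the total simple regret by $\tilde O(\sqrt m\,n+m\sqrt{K/n})$. The second term is attainable without meta-learning. Their reference point is Thompson sampling with the true prior, which can be polynomially worse than the best policy for that prior (Section 5.2). The natural benchmark is the Bayes-optimal simple regret $\mathrm{OPT}_n$. It is defined by a dynamic program of size exponential in $K$, and it may depend on every detail of the prior.

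An example from their paper suggests an approach. Dark website designs usually beat light ones, so the experimenter can either stop testing light designs or learn a prior that discounts them. How much of the prior does she need? We show that dropping designs is too crude and that the full prior is unnecessary. It is enough to know in which order to try them.

Our contributions are as follows. First, for any prior with independent arms, we show that every policy is nearly dominated by a rule that assigns one threshold, or *bar*, to each arm. Only the order of the bars is needed to implement the rule (Section 3). Second, we give a nearly linear-time meta-learner that competes with the best bars on any task sequence. It therefore competes with $\mathrm{OPT}_n$, with leading constant one, without a parametric model or a meta-prior (Section 4). Third, we prove that its price of learning is nearly optimal and that independence is needed (Section 4.2). Finally, we show that neither pruning nor the reduction from cumulative regret can give such a guarantee (Section 5).

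The comparison with $\mathrm{OPT}_n$ makes two concessions. Our horizon is larger by a polylogarithmic factor, and we lose $O(1/\sqrt n)$ per task, which is the minimax regret for two arms. Thus the results are most informative when there are many arms.

The structural theorem may be useful outside meta-learning. It characterizes the Bayes simple regret of every independent prior, for all $K$ and $n$, by an optimization problem that involves no policies.

## 2 Problem Setup

Each arm $a\in[K]$ has a *score* $x_a\in[0,1]$. Its rewards are i.i.d. with density $p_{x_a}$ and mean $\phi(x_a)$. We assume the following.

- **(A1)** $\phi(0)=0$, $\phi(1)=1$, and $\phi'$ is concave with values in $[0,2]$.
- **(A2)** $\int(\sqrt{p_y}-\sqrt{p_z})^2\le\frac52(y-z)^2$.
- **(A3)** From $t$ rewards one can form an estimate $\hat x_t$ with $\Pr(|\hat x_t-x|>\epsilon)\le2e^{-t\epsilon^2/2}$.

Unit-variance Gaussian rewards satisfy these with $\phi(x)=x$, and Bernoulli rewards with $\phi(x)=\sin^2(\pi x/2)$. We verify this in Section 5.1.

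Let $x^*=\max_ax_a$. A policy with horizon $n$ makes at most $n$ adaptive pulls and recommends an arm $\hat A$. The Bayes-optimal simple regret is
$$\mathrm{OPT}_n=\inf_{\text{policies with horizon }n}\ \mathbb E_{x\sim P_*}\big[\phi(x^*)-\phi(x_{\hat A})\big].$$
A meta-learner solves tasks $x_1,\dots,x_m\in[0,1]^K$ in order and observes only its own rewards. Its *meta simple regret* is
$$\mathrm{SR}(m)=\mathbb E\sum_{s=1}^m\big[\phi(x_s^*)-\phi(x_{s,\hat A_s})\big].$$
We call $P_*$ *independent* if it is a product of $K$ arbitrary distributions on $[0,1]$.

Throughout, $K\ge2$, $n\ge4$, and $c,C$ denote positive universal constants. Let $\rho=2^{-J}$, with $J$ the integer such that $n\le\rho^{-2}<4n$. For a failure probability $\delta\le1/n$, set
$$\lambda=\ln(1/\delta),\qquad N=\lceil C_0n\lambda^3\rceil,\qquad\Lambda=\lceil C_1\lambda\rceil,$$
where $C_0$ and then $C_1$ are sufficiently large constants.

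Whenever our algorithms visit an arm, they use fresh rewards and maintain the *interval* $\hat x_t\pm\sqrt{2\Lambda/t}$. Each interval misses the score with probability at most $2e^{-\Lambda}$. For $d\le1$,
$$\text{the interval is shorter than }d\text{ after at most }9\Lambda/d^2\text{ pulls.}\tag{1}$$

## 3 Bayesian SRM with a Ranking

This section presents Scan (Algorithm 1), whose only knowledge of the prior is a ranking of the arms. It passes down the ranking several times with increasing precision. Each pass raises a lower bound $U$ on the incumbent's score, which makes poor arms cheaper to dismiss in the next pass.

> **Algorithm 1: Scan** (with $\delta=n^{-3}$)
>
> Set $U\leftarrow0$ and let the first arm be the incumbent.
>
> For $\epsilon=\frac12,\frac14,\dots,\rho$, visit the arms in ranked order until all are visited or $81\Lambda N$ pulls are spent. In each visit:
> 1. Pull the arm until its interval is shorter than $\epsilon$ or lies below $U$.
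> 2. If the lower end of the interval exceeds $U$, raise $U$ to it and make the arm the incumbent.
>
> Recommend the incumbent.

### 3.1 Policy to Bars Reduction

A *bar vector* is any $b\in([0,1]\cup\{\infty\})^K$. Arm $a$ *clears* its bar if $x_a\ge b_a$. The best cleared score and its regret are
$$X_b(x)=\max\{x_a:x_a\ge b_a\},\qquad\mathrm{reg}_b(x)=\phi(x^*)-\phi(X_b(x)),$$
where $\max\emptyset=0$. The cost of checking the bars is
$$\mathrm{cost}_b(x)=\sum_a\kappa(b_a,x_a),\qquad\kappa(v,y)=\frac1{\max\{\rho,\,v-y\}^2},\qquad\kappa(\infty,y)=0.$$
Up to a logarithmic factor, $\kappa$ is the number of pulls needed either to see that an arm is below its bar or to measure it to precision $\rho$.

**Theorem 1 (Bars dominate policies).** *Let $P_*$ be independent and let $\hat A$ be the recommendation of any policy with horizon $n$. There is a random bar vector $b$, independent of $x\sim P_*$, such that $\Pr(\mathrm{cost}_b(x)>N)\le\delta$ and*
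$$\Pr(X_b(x)\ge v-\delta)\ge\Pr(x_{\hat A}\ge v)-\delta\qquad\text{for all }v\in[0,1].$$
*In particular, $b$ can be chosen so that $\mathbb E[\mathrm{reg}_b(x)]\le\mathrm{OPT}_n+4\delta$.*

The proof is in Appendix B. If a policy often recommends an arm at score $z$, then at a nearby score $y$ it must either recommend that arm often or sample it heavily. This lets us turn its recommendation probabilities into affordable bars, which recover a constant fraction of its performance. Conditioned on the event that no arm above a given level clears its bar, the arms are still independent. We can therefore repeat the construction and shrink the loss geometrically.

### 3.2 Bayesian Regret Analysis

With $\delta=n^{-3}$, define
$$\mathrm{BAR}_n=\inf_b\ \mathbb E_{x\sim P_*}\big[\mathrm{reg}_b(x)+\mathbf 1\{\mathrm{cost}_b(x)>N\}\big].$$

**Theorem 2 (A ranking suffices).** *Scan has horizon $O(n\log^5n)$. For every independent prior, there is a ranking with which its simple regret is at most*
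$$\mathrm{BAR}_n+\frac2{\sqrt n}+\frac1{n^3}\ \le\ \mathrm{OPT}_n+\frac3{\sqrt n}.$$

The proof, in Appendix B, sorts the arms by their bars. Neither the horizon nor the additive term depends on $K$. Since Scan is itself a policy, Theorems 1 and 2 give the characterization
$$\mathrm{OPT}_{Cn\log^5n}-3/\sqrt n\ \le\ \mathrm{BAR}_n\ \le\ \mathrm{OPT}_n+5/n^3.$$

## 4 Frequentist Meta-SRM

We now remove all knowledge of the prior. Our meta-learner, Climb, repeatedly tries to replace an incumbent with a better arm. For each target level, it learns a randomized shortlist of the arms worth testing. Set
$$\delta=(Kn)^{-3},\quad T=9\Lambda\rho^{-2},\quad k=\lceil81N\rho^2\rceil,\quad M=kT,\quad R=\lceil4800\lambda\rceil.$$

A *$(u,\Delta)$-test* pulls an arm until its interval lies above $u$ or below $u+\Delta$. It *accepts* if the interval lies above $u$, and *rejects* otherwise. For $\Delta\ge\rho$ it takes at most $T$ pulls, by (1).

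A *shortlist* has parameters $(u,\Delta)$ and weights $w\in(0,1]^K$. The weights start at $1$ and persist across tasks. An arm gains weight when it is accepted, and loses weight when it helps to exhaust the budget.

> **Algorithm 2: One call of a shortlist**
>
> Put each arm $a$ in a set $I$ independently with probability $w_a$.
>
> Draw $G\in\{0,\dots,k\}$ with $\Pr(G\ge i)=2^{-i}$, and set $\Theta=2M-GT$.
>
> Apply the $(u,\Delta)$-test to the arms of $I$ in index order. Let $t_a$ be the length of the test of arm $a$.
> - **Success.** If arm $a$ is accepted, set $w_a\leftarrow\min\{1,2w_a\}$ and return $a$.
> - **Overload.** If the total length is at least $\Theta$ after a rejection, set $w_a\leftarrow w_a/(1+t_a/M)$ for every tested arm and stop.
> - **Idle.** If the arms run out and neither has happened, stop.

> **Algorithm 3: Climb**
>
> Keep one shortlist for each layer $r\in[R]$, scale $\Delta\in\{\frac12,\frac14,\dots,\rho\}$, and multiple $u$ of $\Delta$ in $[\Delta,1-\Delta]$. In each task:
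> 1. If $K<n$, pull every arm $\lceil8\Lambda n/K\rceil$ times and make the arm with the largest estimate the incumbent. Otherwise choose any incumbent.
> 2. For $r=1,\dots,R$:
>    - Pull the incumbent $T$ times to get an estimate $\hat y$.
>    - For each scale $\Delta$, let $u$ be the smallest multiple of $\Delta$ with $u\ge\hat y+2\Delta$. Call shortlist $(r,\Delta,u)$ if it exists.
>    - If some call succeeds, the arm returned at the largest scale becomes the incumbent.
> 3. Recommend the incumbent.

A call uses at most $3M$ pulls, so Climb has horizon $O(n\log^6(Kn))$. For Bernoulli and Gaussian rewards it takes $\tilde O(K+n)$ time per task.

### 4.1 Frequentist Regret Analysis

Our first bound makes no stochastic assumption about the tasks. Climb does not try to separate arms that are nearly tied, so we define
$$\mathrm{tie}_b(x)=\max\{\phi(X_b(x))-\phi(x_a):0<X_b(x)-x_a<5\rho\}\le10/\sqrt n.$$

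**Theorem 3 (Arbitrary tasks).** *Let each task be chosen arbitrarily, possibly depending on the past. Fix any bar vector $b$, and let $Z$ be the number of tasks with $\mathrm{cost}_b(x_s)>N$. Then Climb satisfies*
$$\mathrm{SR}(m)\le\mathbb E\sum_{s=1}^m\big[\mathrm{reg}_b(x_s)+\mathrm{tie}_b(x_s)\big]+C\Big(K\log n\,\log(1+m)+K\,\mathbb E[Z]+\frac m{n^3}\Big).$$
*Moreover, its expected simple regret in every task is at most $2\sqrt{K/n}+\delta$.*

On a fixed task sequence, Climb thus competes with the best bars that are affordable in every task. By the last claim, misleading experience never makes it worse than the prior-free rate. The proof in Appendix C shows that each layer removes a constant fraction of the remaining gap to $b$.

Combining this analysis with Theorem 1 gives our main result.

**Theorem 4 (Meta simple regret of Climb).** *If the tasks are i.i.d. from any independent prior, then for all $m$,*
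$$\mathrm{SR}(m)\le m\Big(\mathrm{OPT}_n+\frac C{\sqrt n}\Big)+CK\min\Big\{1,\sqrt{K/n}\Big\}\log n\,\log(1+m).$$
*The first term may be replaced by $Cm(\mathrm{OPT}_n+p_n/\sqrt n+n^{-3})$, where $p_n$ is the prior probability that $0<x^*-x_a<6/\sqrt n$ for some arm $a$.*

The first term is what Scan guarantees when it is handed the best ranking. The second is the price of learning. It is logarithmic in $m$, and its polynomial factor decreases with $n$, whereas the frequentist price in Azizi et al. (2022a) is $\sqrt m\,n$.

The second form is useful when $\mathrm{OPT}_n\ll1/\sqrt n$. A fixed prior with bounded densities has $p_n/\sqrt n=O(1/n)$. This is the order of $\mathrm{OPT}_n$ itself for the smooth Bernoulli priors of Komiyama et al. (2021).

### 4.2 Lower Bounds

The lower bounds hold for both Bernoulli and Gaussian rewards and are proved in Appendix D. The first applies to every learner, even one whose horizon is $B$ times that of the oracle.

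**Theorem 5 (Price of learning).** *Let $\alpha\ge1$, let $B\ge1$ be an integer, and suppose $\min\{n,K/B\}\ge C\alpha^2$. Let $m=\lfloor cK/B\rfloor$. For every meta-learner with horizon $Bn$, there is an independent prior such that*
$$\mathrm{SR}(m)\ge m\Big(\mathrm{OPT}_n+\frac\alpha{\sqrt n}\Big)+\Omega\Big(B^{-3/2}K\min\big\{1,\sqrt{K/n}\big\}\Big).$$

Taking $B$ polylogarithmic shows that the price in Theorem 4 is optimal up to logarithmic factors. The additive term in Theorem 2 and the independence assumption are also needed.

**Proposition 6.** *Let $n'\ge n$.*

*(a) Let $K=2$, and fix an algorithm with horizon $n'$ whose only input is a ranking. There is an independent prior with $\mathrm{OPT}_n\le Ce^{-cn}$ on which both rankings give simple regret at least $c/\sqrt{n'}$.*

*(b) Let $K\ge C$ be even, $n\ge CK\log K$, and $m\le2^{K/2-1}$. For every meta-learner with horizon $n'$, there is a dependent prior with $\mathrm{OPT}_n\le1/\sqrt n$ and $\mathrm{SR}(m)\ge cm\sqrt{K/n'}$.*

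## 5 Meta-Learning Examples

### 5.1 Gaussian and Bernoulli Bandits

For $\mathcal N(x,1)$ rewards, let $\phi(x)=x$. The integral in (A2) equals $2-2e^{-(y-z)^2/8}\le(y-z)^2/4$, and the sample mean satisfies (A3).

For Bernoulli rewards, let $\phi(x)=\sin^2(\pi x/2)$. Then $\phi'(x)=\frac\pi2\sin\pi x$ satisfies (A1). We have $\int\sqrt{p_yp_z}=\cos(\pi(y-z)/2)$, which gives (A2) because $\pi^2/4<5/2$. By Jensen's inequality,
$$\mathrm{KL}(p_y\,\|\,p_z)\ge-2\ln\cos\big(\pi(y-z)/2\big)\ge(y-z)^2.$$
Chernoff's bound now gives (A3) for $\phi^{-1}$ of the sample mean. Theorem 4 therefore covers the beta priors of Azizi et al. (2022a) and all other independent priors.

### 5.2 Dark and Light Designs

Fix a horizon $n'\ge n$, and let $\Delta=c\sqrt{K/n'}$. Arm 1 is a dark design with score $\frac12+\Delta$. Each other arm is a light design, whose score is $1$ with probability $1/K$ and $\frac12$ otherwise, independently.

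A *pruning method* keeps a subset of the arms, chosen with knowledge of the prior, and treats them symmetrically. Formally, it runs an arbitrary policy on a uniformly random permutation of the subset.

**Proposition 7.** *If $K\ge C$ and $n\ge CK\log K$, this prior has $\mathrm{OPT}_n\le1/\sqrt n$. With horizon $n'$:*

*(a) every pruning method has simple regret $\Omega(\sqrt{K/n'})$;*

*(b) every policy that recommends each arm with probability proportional to its number of pulls has simple regret $\Omega(K/n')$.*

Part (b) covers all algorithms of Azizi et al. (2022a), including their oracle. Take $n\asymp K\log K$ and $n'=\tilde O(n)$. Both approaches then have regret at least $1/\mathrm{polylog}(K)$. In contrast, Scan has regret $O(1/\sqrt K)$, and so does Climb on average over sufficiently many tasks.

## 6 Related Work

The closest work is Azizi et al. (2022a), which builds on meta-learning for cumulative regret (Kveton et al., 2021; Basu et al., 2021; Simchowitz et al., 2021). Its lower bound concerns the sensitivity of Thompson sampling to its prior, and so does not conflict with Theorem 4. Azizi et al. (2022b) learn a small set of optimal arms for cumulative regret. Kwon et al. (2022) study finitely many latent tasks, and Guha (2026) develops a planning framework for budgeted episodic bandits with unknown priors. You (2026) proves empirical Bayes regret bounds for one-shot experimental designs.

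For a known independent prior, Guha and Munagala (2007) approximate the optimal expected *reward* of the recommended arm within a constant factor. Such a guarantee allows constant simple regret. We borrow their idea of viewing a policy one arm at a time, and our bars resemble the reservation values of Weitzman (1979). Agarwal et al. (2024), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026) learn product distributions for adaptive probing with regret of order $\sqrt m$. They rely on an offline solver and on direct observations of the items.

Komiyama et al. (2021) find the asymptotic Bayes simple regret for smooth priors and fixed $K$. Atsidakou et al. (2022) give prior-dependent bounds on the probability of misidentification. Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) give prior-free algorithms that benefit from having many good arms. These results do not compare an efficient learner with $\mathrm{OPT}_n$ uniformly over independent priors.

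Several of our tools have precedents. The tests are standard elimination tests (Even-Dar et al., 2006). Lemma 9 is a Hellinger version of the change of measure of Kaufmann et al. (2016), closely related to the subadditivity bound in Foster et al. (2024). The layers follow the online greedy method of Streeter and Golovin (2008). The shortlist update adapts Winnow (Littlestone, 1988), with a potential in the style of log-barrier methods (Foster et al., 2016).

## 7 Conclusions and Future Work

Up to polylogarithmic factors in the horizon and the two-armed regret rate, an independent prior is worth no more than a ranking of the arms. The same performance can be learned efficiently, at a nearly optimal price.

Our constants and logarithmic exponents are large, and we have not evaluated the algorithms empirically. The smallest possible horizon overhead remains open. Proposition 6 rules out general dependent priors, but structured ones, such as those of linear bandits, may admit similar summaries.

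## References

- A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
- A. Atsidakou, S. Katariya, S. Sanghavi, and B. Kveton (2022). Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
- M. Azizi, B. Kveton, M. Ghavamzadeh, and S. Katariya (2022a). Meta-learning for simple regret minimization. arXiv:2202.12888.
- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh (2022b). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv preprint.
- S. Basu, B. Kveton, M. Zaheer, and C. Szepesvári (2021). No regrets for learning the prior in bandits. *NeurIPS*.
- E. Even-Dar, S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos (2016). Learning in games: Robustness of fast convergence. *NeurIPS*.
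- D. Foster, Y. Han, J. Qian, and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
- S. Guha (2026). Planned restlessness: Delayed meta bandits with budgets. arXiv:2610.38955.
- S. Guha and K. Munagala (2007). Approximation algorithms for budgeted learning problems. *STOC*.
- T. Hu and R. Ghuge (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- J. Katz-Samuels and K. Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- E. Kaufmann, O. Cappé, and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- J. Komiyama, K. Ariu, M. Kato, and C. Qin (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- B. Kveton et al. (2021). Meta-Thompson sampling. *ICML*.
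- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor (2022). Tractable optimality in episodic latent MABs. arXiv:2210.03528.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- M. Simchowitz et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*.
- M. Streeter and D. Golovin (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- M. Weitzman (1979). Optimal search for the best alternative. *Econometrica*.
- Z. You (2026). Using prior studies to design experiments: An empirical Bayes approach. arXiv:2602.20581.
- Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun (2023). Revisiting simple regret: Fast rates for returning a good arm. *ICML*.
- Z. Zhuo and V. Nagarajan (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

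## A Technical Tools

We use the following form of Chernoff's bound. If $Y$ is a sum of independent variables in $[0,L]$ and $t\ge6\,\mathbb E[Y]$, then
$$\Pr(Y\ge t)\le2^{-t/L}.\tag{2}$$

**Lemma 8.** *If $I\subseteq I'\subseteq[0,1]$ are intervals with $|I'|\le10|I|$, then $|\phi(I')|\le400|\phi(I)|$.*

*Proof.* Let $L=\max_{I'}\phi'$. Since $\phi'$ is concave and nonnegative, $\phi'(y)\ge L\,\mathrm{dist}(y,\partial I')/|I'|$ on $I'$. Integrating over $I$ gives $|\phi(I)|\ge L|I|^2/(4|I'|)\ge L|I'|/400$. Finally, $|\phi(I')|\le L|I'|$. ∎

**Lemma 9 (Change of measure).** *Run an algorithm for a bounded number of pulls in two environments. They agree except on certain marked pulls, specified by arm and task, whose score is $y$ in the first and $z$ in the second. Let $V$ count the marked pulls. For every event $E$ determined by the run,*
$$\Pr\nolimits_z(E)\le4\Pr\nolimits_y(E)+20(z-y)^2\,\mathbb E_y[V].$$

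*Proof.* Include the algorithm's random seed in the history. Let $P_t$ and $Q_t$ be the densities of the history after $t$ pulls in the two environments. Let $\sigma$ be the first time that $Q_t>4P_t$, or the end of the run if there is none. Write $h^2=\int(\sqrt{p_y}-\sqrt{p_z})^2$.

Consider the affinity $\int\sqrt{P_{t\wedge\sigma}Q_{t\wedge\sigma}}$ of the stopped histories. It starts at $1$, and pull $t$ decreases it by
$$\frac{h^2}2\int\mathbf 1\{t\le\sigma,\ \text{pull }t\text{ marked}\}\sqrt{P_{t-1}Q_{t-1}}\ \le\ h^2\Pr\nolimits_y(\text{pull }t\text{ marked}).$$
Hence $\int(\sqrt{P_\sigma}-\sqrt{Q_\sigma})^2\le2h^2\,\mathbb E_y[V]$.

On $F=\{Q_\sigma>4P_\sigma\}$ we have $Q_\sigma\le4(\sqrt{Q_\sigma}-\sqrt{P_\sigma})^2$, so $\Pr_z(F)\le8h^2\,\mathbb E_y[V]$. Outside $F$, the likelihood ratio of the whole run is at most $4$, so $\Pr_z(E\setminus F)\le4\Pr_y(E)$. Now apply (A2). ∎

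## B Bayesian Analysis

Fix a policy $\pi$ with horizon $n$. Let $\mathcal G=\{0,\delta,2\delta,\dots\}\cap[0,1]$, and note that $\delta\le\rho$.

### B.1 One Improvement Step

**Lemma 10.** *Suppose that the pairs $(x_a,b_a)$ are independent across arms under a law $Q$, and run $\pi$ on $x$. There are bars $b'_a\in\mathcal G\cup\{\infty\}$, independent of each other and of $(x,b)$, such that*
$$\sum_a\mathbb E_Q\big[\kappa(b'_a,x_a)\mathbf 1\{x_a<b_a\}\big]\le350Jn,\tag{3}$$
$$\sum_aQ\big(\max\{v,b'_a\}\le x_a<b_a\big)\ge Q\big(v\le x_{\hat A}<b_{\hat A}\big)\qquad\text{for all }v\in\mathcal G.\tag{4}$$

*Proof.* Set $x_a=y$ and draw the other scores from $Q$. Let $f_a(y)$ be the probability that $\pi$ then recommends $a$, and let $g_a(y)$ be its expected number of pulls of $a$. By independence,
$$\sum_a\mathbb E_Q[f_a(x_a)]=1,\qquad\sum_a\mathbb E_Q[g_a(x_a)]\le n.$$
Lemma 9, averaged over the other scores, gives $f_a(z)\le4f_a(y)+20(z-y)^2g_a(y)$.

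*Construction.* For a cut $\zeta\in\{0,\delta,2\delta,\dots\}$, define a law for $b'_a$ by
$$\Pr(b'_a\le v)=\sup\{f_a(z):z\in[\zeta,v+\delta)\cap[0,1]\},\qquad v\in\mathcal G,$$
with $\sup\emptyset=0$ and the remaining mass at $\infty$. For $y\in[0,1]$ and $\epsilon\ge\rho$, this law has three properties:

1. $b'_a\ge\zeta$.
2. $\Pr(b'_a\le y)\ge f_a(y)$ if $y\ge\zeta$.
3. $\Pr(y<b'_a\le y+\epsilon)\le4f_a(y)+80\epsilon^2g_a(y)$.

For the third, the probability is a difference of suprema over two nested sets. It is at most the supremum over the difference of these sets, which lies in $[y,y+2\epsilon]$.

Let $\nu(\zeta)=\sum_aQ(b'_a\le x_a<b_a)$, which vanishes for $\zeta>1$. If $\nu(0)\le1$, use the cut $0$. Otherwise choose $\zeta$ with $\nu(\zeta)>1\ge\nu(\zeta+\delta)$. For each arm, mix the laws of these two cuts, with a common mixing weight that makes the sum equal to $1$.

*Proof of (4).* If we mixed and $v\le\zeta$, the left side equals $1$ by property 1. In all other cases, property 2 applies to every $y\ge v$. The left side is then at least $\sum_a\mathbb E_Q[f_a(x_a)\mathbf 1\{v\le x_a<b_a\}]$, which equals the right side by independence.

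*Proof of (3).* With $\epsilon_i=2^i\rho$,
$$\kappa(b'_a,y)\le\rho^{-2}\mathbf 1\{b'_a\le y\}+\sum_{i=1}^J4\epsilon_i^{-2}\,\mathbf 1\{y<b'_a\le y+\epsilon_i\}.$$
By the choice of cut, the first term contributes at most $\rho^{-2}$ to (3). By property 3, the others contribute at most $\frac{16}3\rho^{-2}+320Jn$. Since $\rho^{-2}<4n$, the total is at most $350Jn$. ∎

### B.2 Proof of Theorem 1

We start from $b\equiv\infty$ and lower the bars in rounds. The bars remain independent of each other and of $x$. For $v\in\mathcal G\setminus\{0\}$, write
$$F(v)=\Pr(X_b<v),\qquad F_\pi(v)=\Pr(x_{\hat A}<v),\qquad E_a(v)=\{x_a<\max\{v,b_a\}\}.$$
Since $\{X_b<v\}=\bigcap_aE_a(v)$, the pairs $(x_a,b_a)$ stay independent when we condition on this event.

*One round.* For $j=0,\dots,\lfloor\log_2(1/\delta)\rfloor$, let $v_j$ be the largest positive grid point with $F(v_j)\in(2^{-j-1},2^{-j}]$. Skip $j$ if there is none. Let $Q_j$ be the law of $(x,b)$ given $X_b<v_j$, and let $b^j$ be the bars that Lemma 10 provides for $Q_j$. Draw these independently, and set $b^+_a=\min\{b_a,\min_jb^j_a\}$.

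*Cost.* An arm that clears its old bar already has the maximum cost. Hence
$$\kappa(b_a^+,x_a)\le\kappa(b_a,x_a)+\sum_j\kappa(b^j_a,x_a)\mathbf 1\{x_a<b_a\}.$$
Because $\{x_a<b_a\}\subseteq E_a(v_j)$, the expectation of the $j$th summand is at most its expectation under $Q_j$. By (3), a round increases the expected cost by $O(n\lambda^2)$.

*Progress.* Fix a positive grid point $v$ with $F(v)>\delta$. There is a $j$ with $v\le v_j$ and $F(v_j)\le2F(v)$. Let
$$D_a=\{\max\{v,b_a^j\}\le x_a<b_a\}.$$
Each $D_a$ implies $X_{b^+}\ge v$. Given $X_b<v$, these events are independent, with probabilities
$$\frac{\Pr(D_a)}{\Pr(E_a(v))}\ge\frac{\Pr(D_a)}{\Pr(E_a(v_j))}=Q_j(D_a).$$
By (4), the probabilities sum to at least $\theta=Q_j(v\le x_{\hat A}<b_{\hat A})$.

The event $X_b<v\le x_{\hat A}$ implies both $X_b<v_j$ and $v\le x_{\hat A}<b_{\hat A}$. Therefore $\theta\ge(F(v)-F_\pi(v))_+/(2F(v))$. Since $\theta\le1$,
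$$\Pr(X_{b^+}<v)\le F(v)e^{-\theta}\le F(v)(1-\theta/2)\le F(v)-\tfrac14\big(F(v)-F_\pi(v)\big)_+.$$

*Conclusion.* After $\lceil4\lambda\rceil$ rounds, $F(v)\le F_\pi(v)+\delta$ at every positive grid point. Rounding $v$ down to the grid gives the stated dominance.

The expected cost is $O(n\lambda^3)$, which is at most $N/6$ for large $C_0$. The cost is a sum of independent variables in $[0,4n]$, so (2) gives $\Pr(\mathrm{cost}_b>N)\le2^{-N/(4n)}\le\delta$.

Integrating the dominance against $\phi'$ and using $\phi'\le2$ gives $\mathbb E[\phi(X_b)]\ge\mathbb E[\phi(x_{\hat A})]-3\delta$. The last claim follows by taking $\pi$ within $\delta$ of optimal. ∎

### B.3 Proof of Theorem 2

Scan makes at most $81J\Lambda N=O(n\log^5n)$ pulls. At most $J(81\Lambda N)^2$ intervals can arise, so for large $C_1$ they are all correct with probability at least $1-\delta$. Assume that they are. Then the incumbent's score is always at least $U$.

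Fix $b$ and rank the arms by increasing bar. Suppose that $\mathrm{cost}_b(x)\le N$, and let $X=X_b(x)$. We claim that $U\ge X-\epsilon$ after the pass with precision $\epsilon$. This is trivial if no arm clears its bar, so let $a^*$ be a clearing arm with score $X$.

By induction, $U\ge X-2\epsilon$ throughout the pass. For the first pass this holds because $X\le1$. Every arm $a$ ranked no later than $a^*$ therefore has $b_a\le b_{a^*}\le X\le U+2\epsilon$. With $d=\max\{\epsilon,U-x_a\}$, this gives $\max\{\rho,b_a-x_a\}\le3d$.

The visit to $a$ ends once its interval is shorter than $d$. By (1), this takes at most $81\Lambda\kappa(b_a,x_a)$ pulls. So the pass completes its visit to $a^*$. The final interval of $a^*$ lies below $U$ or is shorter than $\epsilon$, and either case proves the claim.

The recommended score is thus at least $X-\rho$. The simple regret of this ranking is at most
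$$\mathbb E\big[\mathrm{reg}_b(x)+\mathbf 1\{\mathrm{cost}_b(x)>N\}\big]+2\rho+\delta.$$
There are finitely many rankings, so the best one satisfies this bound for every $b$. Theorem 1 gives $\mathrm{BAR}_n\le\mathrm{OPT}_n+5\delta$, and $6n^{-3}\le1/\sqrt n$. ∎

## C Frequentist Analysis

### C.1 Analysis of One Shortlist

Suppose that all rewards are drawn in advance. Before a call draws $I$ and $\Theta$, each arm then has a determined test outcome and a length $t_a\le T$.

Fix a set $S$ of arms. A call is *fair* if $\sum_{a\in S}t_a\le M$. It is *promised* if it is fair and some arm of $S$ would be accepted. Below, each word denotes the expected number of calls of that kind.

**Lemma 11.** *Over any adaptive sequence of at most $m$ calls,*
$$\mathrm{promised}\le\mathrm{success}+5\,\mathrm{overload}+2\delta\,\mathrm{calls}+2K\,\mathrm{unfair},\tag{5}$$
$$\mathrm{overload}\le\mathrm{success}+K\log_2(1+m).\tag{6}$$

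*Proof.* In an overload, the tested arms have total length at least $\Theta\ge M$. So the product $\prod_a1/w_a$ at least doubles. A success at most halves it. Each call increases $1/w_a$ by at most $w_a\cdot t_a/(Mw_a)\le1$ in expectation. By Jensen's inequality, the final weights satisfy $\mathbb E[\log_2\prod_a1/w_a]\le K\log_2(1+m)$. This proves (6).

For (5), use the potential $\Psi=\sum_{a\in S}(1/w_a-1)$. It starts at $0$ and is nonnegative. Condition on everything before the draw of $I$ and $\Theta$.

*Increases.* Let $\tau(I)$ be the total length of the tests that precede the first accepting arm of $I$, or of all its tests if there is no such arm. An overload occurs exactly when $\Theta\le\tau(I)$. We have $\tau(I\cup\{a\})\le\tau(I)+T$. The law of $G$ gives, for every $\tau$,
$$\Pr(\Theta\le\tau+T)\le2\Pr(\Theta\le\tau)+2^{-k}.$$
Since $2^{-k}\le\delta$, we get $\Pr(\text{overload}\mid a\in I)\le2\Pr(\text{overload})+\delta$.

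The expected increase of $\Psi$ is at most $\sum_{a\in S}(t_a/M)\Pr(\text{overload}\mid a\in I)$. This is at most $2\Pr(\text{overload})+\delta$ in a fair call, and at most $K$ in any call.

*Decreases.* In a promised call, let $a^*\in S$ be an accepting arm, with weight $w$. Let $q$ be the probability that the call would be idle on $I\setminus\{a^*\}$. Then $\Pr(\text{idle})=(1-w)q$. With probability at least $wq$ the call returns $a^*$, and $\Psi$ drops by
$$\min\Big\{\frac{1-w}w,\frac1{2w}\Big\}\ge\frac{1-w}{2w}.$$
The expected decrease is therefore at least $\Pr(\text{idle})/2$.

Since $\Psi\ge0$, the expected number of idle promised calls is at most $4\,\mathrm{overload}+2\delta\,\mathrm{calls}+2K\,\mathrm{unfair}$. Every other promised call is a success or an overload, which proves (5). ∎

### C.2 Proof of Theorem 3

At the start of a task, draw a separate stream of $T$ rewards for every arm and every possible use of it. The uses are step 1, the incumbent's estimate in each layer, and the test in each layer and scale. This gives at most $K(R(J+1)+1)T$ intervals. For large $C_1$, they are all correct with probability at least $1-\delta$.

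Call task $s$ *good* if they are all correct and $\mathrm{cost}_b(x_s)\le N$. The expected number of bad tasks is $\beta\le\mathbb E[Z]+\delta m$. Let $X_s=X_b(x_s)$, and let $y_{s,r}$ be the incumbent's score after layer $r$, where layer $0$ is step 1. Define
$$D_r=\mathbb E\sum_{s\text{ good}}\big[\phi(X_s)-\phi(y_{s,r})\big].$$

Fix a layer $r\ge1$. To its shortlist with parameters $(u,\Delta)$, assign
$$S=\{a:b_a\le u+9\Delta\},\qquad\omega=\phi(u)-\phi(u-\Delta).$$
The coefficients $\omega$ sum to at most $1$ at each scale, and so to at most $J$ in the layer. Those of the shortlists called in one task sum to at most $\sum_\Delta2\Delta\le2$.

Consider a good task, and write $y=y_{s,r-1}$. Since $|\hat y-y|\le\rho\le\Delta$, the value of $u$ chosen at scale $\Delta$ satisfies
$$y+\Delta\le u\le y+4\Delta.\tag{7}$$

*All calls in a good task are fair.* The test of arm $a$ ends once its interval is shorter than $d_a=\max\{\Delta,u+\Delta-x_a\}$. For $a\in S$ we have $\max\{\rho,b_a-x_a\}\le9d_a$. By (1),
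$$\sum_{a\in S}t_a\le729\Lambda\,\mathrm{cost}_b(x_s)\le M.$$

*A large remaining gap yields a promised call.* If $X_s-y<5\rho$, then $\phi(X_s)-\phi(y)\le\mathrm{tie}_b(x_s)$. Otherwise, take the scale with $5\Delta\le X_s-y<10\Delta$. By (7),
$$\Delta\le u,\qquad u+\Delta\le X_s\le u+9\Delta.$$
So the shortlist exists, and a clearing arm with score $X_s$ belongs to $S$ and would be accepted. The call is promised. Lemma 8, applied to $[u-\Delta,u]\subseteq[y,X_s]$, gives $\phi(X_s)-\phi(y)\le400\,\omega$.

Let $\mathrm{Tie}=\mathbb E\sum_s\mathrm{tie}_b(x_s)$. Summing over the shortlists of the layer and applying (5),
$$D_{r-1}\le\mathrm{Tie}+400\Big(\sum\omega\cdot\mathrm{success}+5\sum\omega\cdot\mathrm{overload}+4\delta m+4K\beta\Big).\tag{8}$$

*Successes yield progress.* At scale $\Delta$, the interval $[u-\Delta,u]$ lies in $[\hat y+\Delta,\hat y+3\Delta)$. Hence $u$ increases with the scale, and each point lies in at most two of these intervals.

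In a good task, the new incumbent's score exceeds the $u$ of the largest successful scale. The intervals of all successful calls therefore lie in $[y_{s,r-1},y_{s,r}]$. It follows that
$$\sum\omega\cdot\mathrm{success}\le2(D_{r-1}-D_r)+2\beta.\tag{9}$$
By (6),
$$\sum\omega\cdot\mathrm{overload}\le\sum\omega\cdot\mathrm{success}+JK\log_2(1+m).\tag{10}$$

*Conclusion.* Equations (8)–(10) give $D_{r-1}\le4800(D_{r-1}-D_r)+\Gamma$, where
$$\Gamma=\mathrm{Tie}+C\big(JK\log(1+m)+\delta m+K\beta\big).$$
Equivalently, $D_r-\Gamma\le(1-\frac1{4800})(D_{r-1}-\Gamma)$. Since $D_0\le m$, we obtain $D_R\le\Gamma+\delta m$. The bound follows from
$$\mathrm{SR}(m)\le\mathbb E\sum_s\mathrm{reg}_b(x_s)+D_R+\beta$$
and $K\delta\le n^{-3}$.

For the last claim, let $\eta=\min\{1,\sqrt{K/n}\}$. When all intervals are correct, step 1 gives $y_{s,0}\ge x_s^*-\eta$. By (7), the incumbent's score never decreases afterwards. Since $\phi'\le2$, the expected regret in the task is at most $2\eta+\delta$. ∎

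### C.3 Proof of Theorem 4

Draw $b$ from Theorem 1, independently of the tasks, and condition on it in the preceding proof. On average over $b$, we have $\mathbb E[Z]\le\delta m$ and $\mathbb E[\mathrm{reg}_b(x_s)]\le\mathrm{OPT}_n+4\delta$. This already gives the first bound with $K$ in place of $K\eta$. To gain the factor $\eta$, we show that only a narrow range of levels needs any learning.

Let $v_0$ be the largest $v\in[0,1]$ with $\sum_a\Pr(x_a\ge v)\ge\lambda$, or $0$ if there is none. The maximum exists by left-continuity. By independence, $\Pr(x^*<v_0)\le e^{-\lambda}=\delta$. Also $\sum_a\Pr(x_a>v_0)\le\lambda$. By (2), fewer than $6\lambda$ arms exceed $v_0$ with probability at least $1-\delta$.

Add these two conditions to the definition of a good task. This increases $\beta$ by at most $2\delta m$. The shortlists now fall into three groups.

- **Low levels, $u-\Delta<v_0-\eta$.** These are never called in good tasks, because there $u-\Delta\ge y\ge x_s^*-\eta\ge v_0-\eta$. We omit them from (8).
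- **High levels, $u>v_0+\eta$.** These exist only if $\eta^2=K/n<1$. In a good task, the arms with $x_a\le v_0$ have total test length at most $9\Lambda K/\eta^2\le T$. The other arms have total length less than $6\lambda T$. Since $k\ge6\lambda+1$, no overload occurs. These shortlists contribute at most $2\beta$ to $\sum\omega\cdot\mathrm{overload}$.
- **The remaining levels.** Here $[u-\Delta,u]\subseteq[v_0-\eta,v_0+\eta]$. The coefficients $\omega$ sum to at most $4\eta$ at each scale, and we apply (6).

The last term of (10) thus becomes $4\eta JK\log_2(1+m)+2\beta$. The rest of the proof is unchanged, and $\mathrm{tie}_b\le10/\sqrt n$ gives the first bound.

For the second bound, suppose that $\mathrm{tie}_b(x)>0$ is attained by arm $a$, and let $X=X_b(x)$. If $x^*-X\ge\rho$, Lemma 8 applied to $[X,X+\rho]\subseteq[x_a,X+\rho]$ gives $\mathrm{tie}_b(x)\le400\,\mathrm{reg}_b(x)$. Otherwise $0<x^*-x_a<6\rho$. Hence
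$$\mathbb E[\mathrm{tie}_b(x)]\le400\,\mathbb E[\mathrm{reg}_b(x)]+10p_n/\sqrt n.\qquad∎$$

## D Lower Bounds

Both reward models have $\phi'\ge1$ on $[\frac14,\frac34]$ and $1-\phi(\frac34)\ge0.14$.

We use the following consequence of Lemma 9. Suppose that one of $L$ arms, chosen uniformly, has score $\frac12+\Delta$ and the rest have score $\frac12$. Compare each such instance with the one where all $L$ scores are $\frac12$, and average. Any policy with horizon $n'$ then satisfies
$$\Pr(\text{it recommends the better arm})\le(4+20\Delta^2n')/L.\tag{11}$$

### D.1 Proof of Theorem 5

Let $\Delta=c_1\min\{1,\sqrt{K/(Bn)}\}$ for a small constant $c_1$, and let $L=n\Delta^2/400^2$. The hypothesis ensures that $1\le L\le K/2$ and $\alpha/\sqrt n\le\Delta/10$.

We draw the prior at random. Each arm is *special* with probability $L/K$, independently. In each task, each special arm is independently *high*, with score $\frac12+\Delta$, with probability $1/L$. All other scores are $\frac12$. Given the special arms, this is an independent prior.

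*The oracle.* On $j$ arms with $1$-subgaussian rewards, MOSS has cumulative regret at most $39\sqrt{jn}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Recommending the arm of a uniformly random round gives simple regret at most $40\sqrt{j/n}$. Apply this to the special arms. By Jensen's inequality, the average of $\mathrm{OPT}_n$ is at most $40\sqrt{L/n}=\Delta/10$.

*The learner.* Fix a task $s\le m$ and an arm $a$. Let $V_{r,a}$ count the pulls of $a$ in task $r$. Let $\Pr_0$ denote conditioning on $a$ not being special, so that $\Pr_0\le2\Pr$.

Apply Lemma 9, marking the pulls of $a$ in the tasks where it is high. Averaging over the other arms, and over the earlier tasks in which $a$ is high, gives
$$\Pr(\hat A_s=a\mid a\text{ is high in task }s)\le4\Pr\nolimits_0(\hat A_s=a)+20\Delta^2\,\mathbb E_0\Big[V_{s,a}+\frac1L\sum_{r<s}V_{r,a}\Big].$$
Each arm is high in task $s$ with probability $1/K$. Summing over arms,
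$$\Pr(\hat A_s\text{ is high})\le\frac2K\Big(4+20\Delta^2Bn\Big(1+\frac mL\Big)\Big)\le\frac8K+40c_1^2+40\cdot400^2\,\frac{Bm}K.$$
This is at most $1/10$ for suitable constants. Some arm is high with probability at least $1-1/e$, so the learner's regret in task $s$ is at least $\Delta/2$.

On average over the prior, $\mathrm{SR}(m)-m(\mathrm{OPT}_n+\alpha/\sqrt n)\ge0.3\,m\Delta$. Some prior attains at least this average. ∎

### D.2 Proof of Proposition 6

(a) Let $\epsilon=1/(20\sqrt{n'})$. Let $x_1$ be uniform on $\{\frac13,\frac23\}$ and $x_2$ uniform on $\{\frac13\pm\epsilon,\frac23\pm\epsilon\}$, with one sign fixed at each level. The signs define four independent priors. Under each, it suffices to determine on which side of $\frac12$ each score lies, so $\mathrm{OPT}_n\le Ce^{-cn}$.

Two of the four priors share a best ranking, and their signs differ at some level $v$. With probability $\frac14$, both arms are at that level. Let $\Pr_\pm$ refer to the instances $(v,v\pm\epsilon)$ under this ranking. Lemma 9 gives
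$$\Pr\nolimits_+(\hat A=2)\le4\Pr\nolimits_-(\hat A=2)+\tfrac15.$$
The algorithm therefore errs with probability at least $\frac18$ on one of these instances. Its regret under the corresponding prior is at least $\epsilon/32$.

(b) Let the first $K/2$ scores form a uniform vector $z\in\{0,\frac12\}^{K/2}$. Among the other arms, arm $f(z)$ has score $\frac12+\Delta$ and the rest have score $\frac12$, where $\Delta=c\sqrt{K/n'}$. The function $f$ defines the prior.

The oracle reads $z$ with $\lfloor n/K\rfloor$ pulls per arm. Thus $\mathrm{OPT}_n\le2Ke^{-\lfloor n/K\rfloor/32}\le1/\sqrt n$.

Now draw $f$ uniformly at random. In each of the first $2^{K/2-1}$ tasks, $z$ is new with probability at least $\frac12$. In that case $f(z)$ is uniform given $z$ and the past. By (11), the learner then misses it with probability at least $\frac12$. Its average regret is at least $m\Delta/4$, so the same bound holds for some $f$. ∎

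### D.3 Proof of Proposition 7

The oracle pulls each light design $\lfloor n/K\rfloor$ times. It recommends one whose estimate exceeds $\frac34$, or arm 1 if there is none. Hence $\mathrm{OPT}_n\le2Ke^{-\lfloor n/K\rfloor/32}\le1/\sqrt n$.

(a) Suppose that at least $K/4$ light designs are dropped. With probability at least $(1-e^{-1/4})/e$, a dropped design has score $1$ and no kept design does. The regret is then at least a constant.

Otherwise at least $K/2$ arms are kept. With probability at least $1/e$, no arm has score $1$. On this event, arm 1 is either dropped or placed uniformly among the kept arms. By (11), it is missed with probability at least $\frac12$. The regret is at least $\Delta/(2e)$.

(b) As in Azizi et al. (2022a), such a policy uses all $n'$ rounds and recommends the arm of a uniformly random round. Let $A_t$ be the arm pulled in round $t$, and let $V_a$ count the earlier pulls of $a$. For a light design $a$, Lemma 9 gives
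$$\Pr(A_t=a,\ x_a=1)\le\frac2K\big(4\Pr(A_t=a)+5\,\mathbb E[V_a]\big).$$
Thus $A_t$ has score $1$ with probability at most $(8+10t)/K$. Some arm has score $1$ with probability at least $\frac12$. Each of the first $K/100$ rounds therefore has constant expected regret, and the simple regret is $\Omega(K/n')$. ∎
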